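# Limits on brain cooling by extra channel activity and on the sodium cost of an action potential

Claude

*Autonomous unpublished manuscript*

## Abstract

The sodium pump is a major source of heat in gray matter, and more open channels are expected to mean more pumping. This article asks how much heat can be saved by opening channels. The model neuron has Na⁺, K⁺, the 3:2 pump, and $m$ passive ions that cross the membrane only through channels. All ions are well mixed inside the cell.

For periodic ohmic conductances, time-averaged concentrations with [Na]+[K] fixed, and any morphology, it is proved that raising conductances lowers ATP turnover by a factor of at most $3(m+1)/2$. This factor is best possible, and it equals 3 for passive chloride. The same mechanism breaks the capacitive limit $C\Delta V$, commonly regarded as the least Na⁺ charge for a spike of amplitude $\Delta V$. For an equipotential neuron with spikes between the K⁺ and Na⁺ reversal potentials, the limit over all channel kinetics is $C\Delta V/(m+1)$, with an explicit correction for finite fiber diameter. For a propagating spike with fixed reversal potentials and the pump current neglected, the least Na⁺ influx is found exactly as a function of waveform and velocity.

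## 1. Introduction

Karbowski (2009) linked brain temperature to firing rate and fiber diameter through the Na⁺/K⁺-ATPase. He found that the electric power of the pump first rises and then falls with firing rate, and proposed that strong stimulation can therefore cool the brain at constant blood flow. However, what falls on the descending branch is the work done per ATP molecule. The ATP turnover itself keeps growing (his Fig. 5A), and it is the turnover that determines the heat in a steady state.

Can additional channel activity ever reduce the turnover? If so, by how much, and does the answer depend on the shape of the neuron? There is a related question for a single spike. Karbowski writes its Na⁺ charge as $(C+\delta C)\Delta V$, where $\delta C\approx 2.4C$ comes from prolonged Na⁺ activation. The value $\delta C=0$ is the usual standard of perfect efficiency (Hodgkin, 1975; Alle et al, 2009; Carter and Bean, 2009; Sengupta et al, 2010). Can $\delta C$ be negative?

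Below, these questions are answered with sharp bounds, which are set by the number of permeant ion species. The mechanism that attains them is stepwise charging, known from low-power electronics (Svensson and Koller, 1994). The main contribution here is the proof that no other timing of conductances does better.

## 2. Methods

### 2.1 Voltage and ionic dynamics.

We use Eq. (1) of Karbowski (2009), with the leak resolved into passive ions $j=1,\dots,m$. The index $i$ runs over Na, K and these ions. Currents are per unit membrane area, and inward channel currents are positive:

$$C\frac{dV}{dt}=\sum_i I_i-I_p,\qquad I_i=g_i(t)(E_i-V),\qquad \frac{z_iFd}{4}\frac{d[i]}{dt}=I_i-\nu_iI_p. \tag{1}$$

Here $[i]$ is the intracellular concentration, $z_i$ is the valence, and $d$ is the effective fiber diameter (four times the ratio of volume to surface). The stoichiometric numbers are $\nu_{Na}=3$, $\nu_K=-2$ and $\nu_j=0$. Extracellular concentrations are fixed, and

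$$E_i=\frac{RT}{z_iF}\ln\frac{[i]_{ex}}{[i]},\qquad I_p=\frac{A[\mathrm{Na}]^k}{[\mathrm{Na}]^k+\theta^k}. \tag{2}$$

No gating scheme is assumed. The $g_i(t)$ are arbitrary bounded nonnegative functions, representing the conductances that actually occur. A glutamate synapse contributes to both $g_{Na}$ and $g_K$.

By Eqs. (1) and (2), each passive ion acts as a capacitor:

$$I_j=-C_j\frac{dE_j}{dt},\qquad C_j=\frac{Cd}{d_j},\qquad d_j=\frac{4RTC}{z_j^2F^2[j]}. \tag{3}$$

Through $[j]$, the capacitance $C_j$ is a function of $E_j$. For $C=1\ \mu$F/cm² and a monovalent ion at 10 mM, $d_j\approx1.1$ nm.

### 2.2 Branched neuron with averaged concentrations.

A neuron of arbitrary shape is a finite connected set of compartments $x$, with capacitances $C(x)>0$ and axial conductances $a_{xy}=a_{yx}\ge0$:

$$C(x)\frac{dV(x)}{dt}=\sum_y a_{xy}\big(V(y)-V(x)\big)+\sum_i g_i(x,t)\big(E_i-V(x)\big)-p(x)I_p. \tag{4}$$

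Capacitances, conductances and currents are divided by the total membrane area. The weights $p(x)\ge0$ sum to 1 and give the distribution of pumps. The $g_i(x,t)$ are periodic in time, and one period may contain any pattern of spikes and synaptic events. The Na⁺ and K⁺ conductances have nonzero means.

Following the long-time approximation in Sec. 3.2 of Karbowski (2009), we treat $E_i$ and $I_p$ in Eq. (4) as constants. They are determined by ionic balance in the periodic state:

$$\langle g_i(E_i-V)\rangle=\nu_iI_p, \tag{5}$$

where $\langle\cdot\rangle$ denotes the time average summed over compartments. For this model we also adopt his closure [Na]+[K] = const. Then $\Delta E=E_{Na}-E_K$ decreases with [Na], whereas $I_p$ increases.

### 2.3 Propagating action potential.

For one spike on a uniform axon, we fix the $E_i$ and neglect the pump current. The cable equation is $C(\partial_tV-D\partial_x^2V)=\sum_iI_i$, where $D=d/(4R_aC)$ and $R_a$ is the axial resistivity. A pulse $V(s)$ with $s=t-x/c$ requires the total channel current

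$$I(s)=C(V'-\tau V''),\qquad \tau=D/c^2. \tag{6}$$

We assume that $V$ tends to the resting value $V_o$ at both ends, and that $V'$ and $V''$ are continuous, integrable and vanish at infinity. We also assume $E_K<\inf V<\sup V<E_{Na}$.

A *realization* of the pulse is a choice of passive potentials $E_j$ and bounded conductances $g_i(s)\ge0$, with integrable currents, such that $\sum_iI_i=I$ and $\int I_j\,ds=0$ for each passive ion. The last condition ensures that no passive gradient is used up. The cost of a realization is $Q=\int I_{Na}\,ds$.

### 2.4 Heat and brain temperature.

We assign a fixed heat $J_{ATP}$ to each mole of ATP. For a large brain whose neurons have mean pump current $I_p$, Karbowski's deep-brain formula becomes

$$T(0)-T_{bl}=\frac{4(1-\phi)U_g}{d}\,\frac{J_{ATP}I_p}{F\rho_{bl}c_{bl}U_{br}\mathrm{CBF}}. \tag{7}$$

Here $U_g$ and $U_{br}$ are the gray matter and brain volumes, and $1-\phi$ is the volume fraction of fibers. The symbols $T_{bl}$, $\rho_{bl}c_{bl}$ and CBF denote the temperature, volumetric heat capacity and flow rate of blood. With these quantities and $d$ fixed, the temperature excess is proportional to $I_p$.

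## 3. Results

### 3.1 Pump turnover and the minimal cut.

Call a set $S$ of ions a *cut* if it contains Na but not K. Let $g_S$ and $g_{S^c}$ be the total conductances of the ions inside and outside $S$. Let $u_S$ be the periodic solution of Eq. (4) with $I_p=0$, with $E_i=1$ in $S$, and with $E_i=0$ outside $S$. Define

$$\Gamma_S=\langle g_S(1-u_S)\rangle=\langle g_{S^c}u_S\rangle,\qquad \Gamma=\min_S\Gamma_S. \tag{8}$$

**Theorem 1.** *In the model of Sec. 2.2, the pump current is uniquely determined and satisfies $I_p=g_{eff}\Delta E$, where $g_{eff}$ does not depend on the concentrations. Moreover,*

$$\frac{\Gamma}{3(m+1)}\le g_{eff}\le\frac{\Gamma}{2}, \tag{9}$$

*and $\Gamma$ cannot decrease when conductances are raised.*

The proof is given in Appendix A. Neither the morphology nor the spike pattern enters the constants in Eq. (9).

### 3.2 Maximal cooling by extra activity.

For constant conductances in one compartment, $g_{eff}=g_{Na}g_K/(2g_{Na}+3g_K)$, and opening channels never saves ATP. Time-dependent conductances behave differently.

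**Theorem 2.** *In the model of Sec. 2.2, consider two activity patterns with a common period, such that $\tilde g_i(x,t)\ge g_i(x,t)$ for all $i,x,t$.*

*(a) Their pump currents satisfy*

$$\tilde I_p\ge\frac{2}{3(m+1)}\,I_p. \tag{10}$$

*(b) The constant is best possible for every $m\ge0$, already for one compartment.*

*(c) If $m=0$ and the first pattern has $V\ge E_K$ everywhere and at all times, then $\tilde I_p\ge I_p$.*

The extremal patterns are simple (Table 1 and Appendix A). A strong Na⁺ pulse followed by a strong K⁺ pulse moves the voltage from $E_K$ to $E_{Na}$ and back. Now add a chloride pulse just before the Na⁺ pulse and another just after it. Chloride balance places $E_{Cl}$ midway between $E_K$ and $E_{Na}$. Chloride then supplies the first half of the upstroke, and recovers that charge in the first half of the downstroke. The Na⁺ influx is halved, although the Na⁺ conductance is unchanged. With $m$ passive ions there are $m+1$ steps.

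The remaining factor $3/2$ is electrogenic. If all channels are closed between spikes, the pump drives $V$ below $E_K$, and the next Na⁺ pulse must undo this. An extra K⁺ pulse spares it that task.

A descending dependence of heat on firing rate is also possible. Let each spike consist of a Na⁺ pulse, a K⁺ pulse, and two chloride pulses delayed by about $1/(2f)$. At rate $f$ the chloride pulses fall between spikes. At rate $2f$ they bracket the next Na⁺ pulse, and $g_{eff}$ is 20% lower (Table 1).

By Eqs. (7) and (10), if chloride is the only passive ion, extra activity can remove at most two thirds of the temperature excess. For Karbowski's human estimate of 0.13 K, this is about 0.09 K.

### 3.3 Minimal sodium influx during an action potential.

We now return to Eq. (1), without averaging and without the closure on [Na]+[K]. Fix two voltages $V_-<V_+$ and put $\Delta V=V_+-V_-$. A spike is an excursion from $V_-$ to $V_+$ and back. Let $d_j^{min}$ and $d_j^{max}$ be the infimum and supremum of $d_j$ along a solution.

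**Theorem 3.** *(a) Consider a solution of Eq. (1) in which $V$ and all $E_i$ are bounded, and $E_K\le V_-<V_+\le E_{Na}$ at all times. The Na⁺ charge that enters during an interval containing $N_{sp}$ spikes is at least $N_{sp}Q_{min}-\mathrm{const}$, where*

$$Q_{min}=\frac{C\Delta V}{1+\sum_{j=1}^m d/(d+d_j^{min})}\ \ge\ \frac{C\Delta V}{m+1}. \tag{11}$$

*The constant is independent of the interval, and it is zero over a full period of a periodic solution.*

*(b) Choose initial values of [Na] and [K] that stay positive, with $E_K<V_-$ and $E_{Na}>V_+$, under changes of up to $4C\Delta V/(Fd)$. For every small $\epsilon>0$ there are passive concentrations and bounded conductances that give a periodic solution with one spike per period and Na⁺ charge*

$$Q\le\frac{C\Delta V}{1+\sum_{j=1}^m d/(d+d_j^{max})}+2C\epsilon. \tag{12}$$

The proof is given in Appendix B. On the solutions in (b), $d_j^{max}-d_j^{min}=O(1/d)$. Apart from the arbitrarily small term $2C\epsilon$, the two bounds therefore agree up to $O(1/d^2)$.

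For a spike from $-67$ to $33$ mV with 120 mM external chloride, the construction has $E_{Cl}\approx-17$ mV and $d_{Cl}\approx0.17$ nm. The diameter correction is thus negligible in real fibers, and the least value of Karbowski's parameter is

$$\delta C\approx-\frac{m}{m+1}\,C.$$

For chloride this gives $C+\delta C\approx0.5C$, compared with $3.4C$ for the kinetics he used.

### 3.4 Sodium cost of propagation.

For a pulse as in Sec. 2.3, let $I^+$ and $I^-$ be the positive and negative parts of $I$. Define

$$Q_{in}(v)=\int_{V(s)\le v}I^+ds,\qquad Q_{out}(v)=\int_{V(s)\le v}I^-ds. \tag{13}$$

Both functions rise from 0 to $Q_o=\frac12\int|I|\,ds$. This is the cost when only Na⁺ and K⁺ flow and their currents never overlap. Here we put $\Delta V=\sup V-\inf V$.

**Theorem 4.** *(a) In the model of Sec. 2.3, the infimum of the cost over all realizations of a given pulse is*

$$Q_*=\min_{E_K=E_0\le E_1\le\dots\le E_{m+1}=E_{Na}}\ \max_{0\le l\le m}\big[Q_{out}(E_{l+1})-Q_{in}(E_l)\big]. \tag{14}$$

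*There are minimizing levels $E_j^*$ for which*

$$(m+1)Q_*=Q_o+C\tau\sum_{j=1}^m\ \sum_{s:\,V(s)=E_j^*}|V'(s)|\ \ge\ C\Delta V. \tag{15}$$

*(b) Let $E_K<V_o<V_o+\Delta V<E_{Na}$. For every $D>0$ and $\epsilon>0$, there is a membrane with a linearly stable resting state, whose conductances depend only on voltage and one gating variable, which carries a pulse of amplitude $\Delta V$ at a cost $Q\le(1+\epsilon)C\Delta V/(m+1)$.*

The proof is given in Appendix C. The double sum in Eq. (15) is the charge that flows along the axon past the passive levels and so escapes recycling. It can be computed from a recorded waveform and its velocity.

As an illustration, take $m=1$, $d=1\ \mu$m, $R_a=100\ \Omega$cm, and rising and falling slopes whose magnitudes add to 700 V/s. The extra charge is then $C\times3.3$ mV at $c=2.3$ m/s, but $C\times70$ mV at $c=0.5$ m/s. Recycling works best for spikes that travel fast but rise slowly.

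### 3.5 Thermal bound on fiber diameter for arbitrary kinetics.

Under the assumptions of Theorem 3(a), a neuron firing at rate $f$ has a mean pump current of at least $fC\Delta V/(3(m+1))$. By Eq. (7), the requirement $T(0)-T_{bl}\le\Delta T_{max}$ implies

$$d\ge\frac{4(1-\phi)U_gJ_{ATP}\,fC\Delta V}{3(m+1)F\rho_{bl}c_{bl}U_{br}\mathrm{CBF}\,\Delta T_{max}}. \tag{16}$$

Unlike Eq. (22) of Karbowski (2009), this bound contains no channel or synaptic parameter. With his human parameters, $J_{ATP}=50$ kJ/mol, $\Delta V=100$ mV and $\Delta T_{max}=5$ K, it is about $1.5f/(m+1)$ nm for $f$ in Hz.

## 4. Discussion

In the models studied here, opening more channels can reduce the heat produced by a neuron, and a spike can cost less than its capacitive charge. Both savings are limited by the number of passive ions, because each ion provides only one intermediate voltage at which charge can be stored.

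Earlier work on efficient spikes concentrated on removing the overlap of Na⁺ and K⁺ currents (Crotty et al, 2006; Alle et al, 2009; Sengupta et al, 2010; Moujahid and d'Anjou, 2012). The closest optimization is that of Stemmler et al (2011), who found that brief, intense currents are optimal for a spike of given height. Theorems 3 and 4 show that a factor of up to $m+1$ remains after all overlap is gone. Terradot and Danos (2026) bound the cost of maintaining a steady potential with Na⁺, K⁺ and Cl⁻, whereas the effects found here require time dependence.

Several ideas are borrowed. The staircase of pulses is the circuit of Svensson and Koller (1994), with ion pools in place of tank capacitors. No novelty is claimed for that sequence or for its evaluation with finite tanks. Eq. (17) below has the form of the multi-terminal conductance formula of Büttiker (1986), with passive ions as floating probes. The recursion in Appendix C is analogous to the stage construction of McCabe and Thiele (1925).

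In a static resistor network, raising a conductance cannot reduce the total current (Doyle and Snell, 1984). Failures of such monotonicity are known in other networks (Braess, 1968; Cohen and Horowitz, 1991; Balázs and Folly, 2016). To my knowledge, the sharp ratio (10), the bound (11) over all kinetics, and the formula (14) are new.

The results do not show that real neurons recycle charge. Mature neurons use cotransporters to keep $E_{Cl}$ near rest, and a value near $-17$ mV would make GABA excitatory and impose an osmotic load. Attaining the electrogenic factor $3/2$ requires hyperpolarization well beyond the physiological range. The models omit coupled transporters other than the pump, gating charge, and concentration gradients along fibers. Finally, stability is not proved for the solutions constructed in Theorems 3(b) and 4(b). The lower bounds do not depend on stability.

## Appendix A: Pump turnover in a branched neuron.

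**Periodic solutions.** The homogeneous part of Eq. (4) has nonnegative off-diagonal coefficients. Since the compartments are connected and some conductance has nonzero mean, its propagator over one period has positive entries and row sums below 1. Hence every periodic source gives a unique periodic solution. A nonnegative source gives a nonnegative solution, which is strictly positive unless the source vanishes almost everywhere. We call this the comparison principle.

**Reduction to a network of ions.** Discard passive ions whose conductance vanishes almost everywhere, which only lowers $m$. For each remaining ion $l$, including Na and K, let $u_l$ solve Eq. (4) with $E_l=1$, the other potentials zero, and $I_p=0$. Let $y$ solve it with all potentials zero and $I_p=-1$. These functions are positive, $\sum_lu_l=1$, and $V=\sum_lE_lu_l-I_py$.

Put $N_{il}=\langle g_iu_l\rangle>0$ and $\pi_i=\langle g_iy\rangle>0$. Averaging the equations for $u_l$ and $y$ removes the capacitive and axial terms, and gives

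$$\sum_iN_{il}=\langle g_l\rangle=\sum_iN_{li},\qquad \sum_i\pi_i=1.$$

The mean inward current of ion $i$ is

$$J_i=(LE)_i+\pi_iI_p,\qquad (LE)_i=\sum_lN_{il}(E_i-E_l). \tag{17}$$

Because the row and column sums of $N$ agree, any vector $e$ and any set $S$ satisfy

$$\sum_{i\in S}(Le)_i=\sum_{i\notin S,\,l\in S}N_{il}e_l-\sum_{i\in S,\,l\notin S}N_{il}e_l.$$

In particular, $\sum_i(Le)_i=0$. For a cut, the coefficients in each sum on the right add up to $\Gamma_S$, since $u_S=\sum_{l\in S}u_l$. Therefore

$$\Gamma_S\Big(\min_Se-\max_{S^c}e\Big)\le\sum_{i\in S}(Le)_i\le\Gamma_S(\max e-\min e). \tag{18}$$

**Proof of Theorem 1.** The block of $L$ on the passive ions is strictly diagonally dominant, with nonpositive off-diagonal entries. It therefore has a nonnegative inverse. Define $e$ and $r$ by

$$e_{Na}=1,\quad e_K=0,\quad (Le)_j=0;\qquad r_{Na}=r_K=0,\quad (Lr)_j=\pi_j.$$

Then $0\le e\le1$ and $r\ge0$. The conditions $J_j=0$ are equivalent to $E=E_K+\Delta E\,e-I_pr$. They give

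$$J_{Na}=\Lambda\Delta E+\Pi I_p,\qquad \Lambda=(Le)_{Na},\qquad \Pi=\pi_{Na}-(Lr)_{Na}.$$

The numbers $\Pi$ and $\pi_K-(Lr)_K$ are nonnegative and sum to 1, so $0\le\Pi\le1$. Sodium balance, $J_{Na}=3I_p$, now yields

$$I_p=g_{eff}\Delta E,\qquad g_{eff}=\frac{\Lambda}{3-\Pi}. \tag{19}$$

Potassium balance follows from $\sum_iJ_i=I_p$.

For every cut we have $\Lambda=\sum_{i\in S}(Le)_i$, so Eq. (18) gives $\Lambda\le\Gamma$. Next, sort the entries of $e$. They run from 0 to 1, so two consecutive entries differ by at least $1/(m+1)$. The ions above this gap form a cut, and Eq. (18) gives $\Lambda\ge\Gamma/(m+1)$. Together with Eq. (19), this proves Eq. (9).

As [Na] runs through its range, $\Delta E$ decreases from $+\infty$ to $-\infty$ and $I_p$ increases from zero. Thus Eq. (19) has exactly one solution, and $\Delta E>0$ there.

To prove monotonicity, first raise only $g_S$. The change in $u_S$ solves the new equation with the source $(\tilde g_S-g_S)(1-u_S)\ge0$. Hence $u_S$ does not decrease, and neither does $\Gamma_S=\langle g_{S^c}u_S\rangle$. Then raise only $g_{S^c}$. In the same way $u_S$ does not increase, so $\Gamma_S=\langle g_S(1-u_S)\rangle$ does not decrease. The same is then true of the minimum $\Gamma$. ∎

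**Proof of Theorem 2.** (a) Theorem 1 gives

$$\tilde g_{eff}\ge\frac{\tilde\Gamma}{3(m+1)}\ge\frac{\Gamma}{3(m+1)}\ge\frac{2g_{eff}}{3(m+1)}.$$

If $\tilde I_p\ge I_p$, there is nothing to prove. Otherwise the second pattern has a lower [Na] and a larger $\Delta E$, so $\tilde I_p/I_p\ge\tilde g_{eff}/g_{eff}$.

(b) Take one compartment and a sequence of non-overlapping rectangular conductance pulses repeated at rate $f$. Let the pulse durations, and the gaps within a group of pulses, tend to zero, while $\int g\,dt/C\to\infty$ for each pulse. In this limit a pulse of ion $i$ resets $u_i$ to 1, and resets $y$ and the other $u_l$ to 0.

Between pulses, $u_l$ is constant and $C\,dy/dt=1$. Integrating the equations over each pulse gives the following limits. For $i\ne l$, $N_{il}$ tends to $fC$ times the number of pulses $i$ per period that directly follow a pulse $l$. The weight $\pi_i$ tends to the fraction of the period taken by pauses that end in a pulse $i$.

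The passive block of $L$ remains invertible in the limit for each sequence in Table 1, so $\Lambda$ and $\Pi$ converge. For the sequence Na, K we obtain $\Lambda=fC$ and $\Pi=1$. Add pulses to form the sequence K, $1,\dots,m$, Na, $m,\dots,1$, K. The network is now a chain of $m+1$ links of conductance $fC$, with $\pi_K=1$. Hence $\Lambda=fC/(m+1)$ and $\Pi=0$, so $\tilde g_{eff}/g_{eff}\to2/(3(m+1))$.

Finally, let $f\to0$. Both Na⁺ concentrations tend to zero. Their ratio stays bounded above and below, by Eqs. (2) and (10) and because $\tilde I_p<I_p$. Thus the two values of $\Delta E$ diverge while their difference stays bounded, and $\tilde I_p/I_p$ also tends to $2/(3(m+1))$.

(c) Hold $E_{Na}$, $E_K$ and $I_p$ at their values for the first pattern. The comparison principle gives $V\le E_{Na}$. Raising $g_{Na}$ therefore does not lower $V$. It preserves $V\ge E_K$ and does not lower $J_{Na}=I_p+\langle g_K(V-E_K)\rangle$.

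Raising $g_K$ next adds the source $(\tilde g_K-g_K)(E_K-V)\le0$. This does not raise $V$, so it does not lower $J_{Na}=\langle\tilde g_{Na}(E_{Na}-V)\rangle$. Consequently $\tilde\Lambda\Delta E+\tilde\Pi I_p\ge3I_p$, which means $\tilde g_{eff}\ge g_{eff}$. The solution $I_p$ of Eq. (19) increases with $g_{eff}$, and the claim follows. ∎

## Appendix B: Sodium influx with changing concentrations.

**Proof of Theorem 3(a).** Define $\psi(v)=\min\{\max\{v,V_-\},V_+\}-V_-$, so that $\psi(E_K)=0$ and $\psi(E_{Na})=\Delta V$. Put

$$\mathcal D=\sum_iI_i\big(\psi(E_i)-\psi(V)\big)+I_p\psi(V),$$

$$H=C\int_{V_-}^V\psi(v)\,dv+\sum_j\int_{V_-}^{E_j}C_j(v)\psi(v)\,dv.$$

Every term of $\mathcal D$ is nonnegative. The pump enters as one more carrier, with current $-I_p$ and reversal potential $-\infty$. Eqs. (1) and (3) give

$$\Delta V\,I_{Na}=\mathcal D+\frac{dH}{dt}. \tag{20}$$

The function $H$ is bounded, and it is periodic on a periodic solution. It therefore suffices to show that each upstroke and each downstroke contributes at least $Q_{min}\Delta V/2$ to $\int\mathcal D\,dt$.

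Take an upstroke $[t_0,t_1]$, during which $V$ goes from $V_-$ to $V_+$ and stays between them. Let $W(t)$ be the maximum of $V$ over $[t_0,t]$. At almost every time with $\dot W>0$, we have $V=W$ and $C\dot W=C\dot V\le\sum_iI_i^+$.

Divide $C\dot W$ among the carriers in proportion to $I_i^+$, so that no share exceeds $I_i^+$. Let $\rho_j$ be the share of passive ion $j$ when $E_j<V_+$, and zero otherwise. The remainder $\rho_0=C\dot W-\sum_j\rho_j$ comes from carriers with potentials at or above $V_+$. Hence

$$\mathcal D\ge\rho_0(V_+-W)+\sum_j\rho_j(E_j-W).$$

Put $q_l(t)=\int_t^{t_1}\rho_l\,dt'$ for $l=0,\dots,m$. Since $\rho_0\le C\dot W$, we have $V_+-W\ge q_0/C$. We claim that, whenever $\rho_j(t)>0$,

$$E_j(t)-W(t)\ge\Big(1+\frac{d_j^{min}}{d}\Big)\frac{q_j(t)}{C}. \tag{21}$$

This is clear if $q_j(t)=0$. Otherwise choose $t'>t$ with $\rho_j(t')>0$, so that $E_j(t')>W(t')$. On $[t,t']$ we have $V\le W(t')$. By Eq. (3), $E_j$ cannot increase while it is above $W(t')$, so it must have been above this value on the whole interval. Thus $I_j\ge\rho_j\ge0$ on $[t,t']$, and

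$$E_j(t)-E_j(t')\ge\frac{d_j^{min}}{Cd}\big(q_j(t)-q_j(t')\big),\qquad W(t')-W(t)\ge\frac{q_j(t)-q_j(t')}{C}.$$

Add these inequalities, use $E_j(t')>W(t')$, and choose $t'$ so that $q_j(t')\to0$. This proves Eq. (21).

Now $\int\rho_lq_l\,dt=q_l(t_0)^2/2$ and $\sum_lq_l(t_0)=C\Delta V$. By the Cauchy–Schwarz inequality,

$$\int_{t_0}^{t_1}\mathcal D\,dt\ge\frac1{2C}\Big[q_0(t_0)^2+\sum_j\Big(1+\frac{d_j^{min}}d\Big)q_j(t_0)^2\Big]\ge\frac{Q_{min}\Delta V}{2}.$$

For a downstroke, reflect all potentials about $(V_-+V_+)/2$ and reverse all currents. This preserves $\mathcal D$ and the bound $C_j\le Cd/d_j^{min}$. The potentials of Na⁺, K⁺ and the pump remain outside $(V_-,V_+)$, so the same argument applies. ∎

**Proof of Theorem 3(b).** Let $0<\epsilon<\Delta V$ and $Q\ge2C\epsilon$. Put $v_0=V_-$, and define charges $q_j$ and voltages $v_j$ successively by

$$v_j=v_{j-1}+\frac{q_j}{C},\qquad q_j=\int_{v_j+\epsilon}^{v_{j-1}+Q/C-\epsilon}C_j(v)\,dv. \tag{22}$$

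The integral decreases as $q_j$ increases. So there is a unique solution $q_j\in[0,Q-2C\epsilon]$, and it is continuous in $Q$. By the intermediate value theorem, some $Q\le C(\Delta V+\epsilon)$ gives $v_m+Q/C=V_++\epsilon$. Fix this $Q$.

Start from $V=V_-$ and $E_j=v_{j-1}+Q/C-\epsilon$. Within a time shorter than $C\epsilon/(2A)$, apply rectangular current pulses in the following order:

1. Inward charges $q_1,\dots,q_m$, carried by the corresponding passive ions.
2. An inward Na⁺ charge $Q$.
3. Outward charges $q_m,\dots,q_1$, carried by the same passive ions.
4. An outward K⁺ charge $2Q/3$.

During these pulses the pump lowers $V$ by less than $\epsilon/2$, so $V$ reaches $V_+$. Each $E_j$ stays between the integration limits in Eq. (22) and returns to its initial value.

During the inward pulse of ion $j$ we have $V\le v_j\le E_j-\epsilon$. During its outward pulse we have $V\ge v_{j-1}+Q/C-\epsilon/2\ge E_j+\epsilon/2$. The Na⁺ pulse has $V\le V_++\epsilon$, and the K⁺ pulse has $V>V_-$. Since [Na] and [K] change by at most $4Q/(Fd)$, these two pulses are also strictly downhill for small $\epsilon$. Thus all conductances $g_i=I_i/(E_i-V)$ are bounded and nonnegative.

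Now close all channels until $\int I_p\,dt$, counted from the start, reaches $Q/3$. This takes a finite time, because [Na] exceeds its initial value during the wait. At that moment $V$, [Na] and [K] have all returned to their initial values, so the solution is periodic.

Eq. (22) gives $q_j\ge(d/d_j^{max})(Q-2C\epsilon-q_j)$, that is, $q_j\ge(Q-2C\epsilon)\,d/(d+d_j^{max})$. Substitution in $Q+\sum_jq_j=C(\Delta V+\epsilon)$ yields Eq. (12).

Finally, each $E_j$ stays in $[V_-,V_+]$, where $C_j$ is of order $d$. Hence $E_j$ and $d_j$ vary by $O(1/d)$, as stated in Sec. 3.3. ∎

## Appendix C: Sodium influx for a propagating spike.

**Proof of Theorem 4(a).** On a level set of $V$, both $V'$ and $V''$ vanish almost everywhere, so $Q_{in}$ and $Q_{out}$ are continuous. We have $\int I\,ds=0$ and $\int_{V>v}V'ds=0$. Integrating $V''$ over each component of $\{V>v\}$ then gives

$$Q_{out}(v)-Q_{in}(v)=\int_{V>v}I\,ds=C\tau\sum_{s:\,V(s)=v}|V'(s)|. \tag{23}$$

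The slope $V'$ vanishes where $V$ takes its extreme values, including at infinity. The integral of $I$ between these points is therefore $\pm C\Delta V$, and so $Q_o\ge C\Delta V$.

*Lower bound.* Consider any realization. A passive ion with potential outside $[E_K,E_{Na}]$ has a current of one sign and zero integral. It carries no charge, so we may move its potential into this interval and set its conductance to zero.

Order the potentials as in Eq. (14). Let $I_S$ be the total current of ions $l+1,\dots,m+1$, so that $\int I_S\,ds=Q$. Where $V\le E_{l+1}$, we have $I_S\ge0$. Where $V>E_l$, the other ions flow outward, so $I_S\ge I$. Together these give

$$I_S\ge I^+\mathbf 1_{V>E_l}-I^-\mathbf 1_{V>E_{l+1}}.$$

Integration yields $Q\ge Q_{out}(E_{l+1})-Q_{in}(E_l)$ for every $l$.

*Upper bound.* Take $\epsilon>0$ so small that $E_K+\epsilon<\inf V$ and $\sup V<E_{Na}-\epsilon$. Put $\alpha(v)=Q_{in}(v-\epsilon)$ and $\beta(v)=Q_{out}(v+\epsilon)$. Both vanish at $E_K$ and equal $Q_o$ at $E_{Na}$. We claim that there are ordered levels, from $E_0=E_K$ to $E_{m+1}=E_{Na}$, and a number $Q$ such that

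$$\beta(E_{l+1})-\alpha(E_l)=Q\qquad(l=0,\dots,m). \tag{24}$$

To see this, add $\delta(v-E_K)$ with $\delta>0$ to both functions, which makes them increasing bijections of the real line. For $Q\ge0$, the recursion $E_{l+1}=\beta^{-1}(Q+\alpha(E_l))$ gives a nondecreasing sequence that depends continuously on $Q$. Its last term is $E_K$ at $Q=0$ and tends to infinity with $Q$, so it equals $E_{Na}$ for some $Q$. Letting $\delta\to0$ along a convergent subsequence gives Eq. (24).

For $l\ge1$, let ion $l$ carry the inward current $I^+$ when $E_{l-1}-\epsilon<V\le E_l-\epsilon$. For $l\le m$, let it carry the outward current $I^-$ when $E_l+\epsilon<V\le E_{l+1}+\epsilon$. The required conductances lie between 0 and $|I|/\epsilon$. The net charge of passive ion $j$ is

$$\alpha(E_j)-\alpha(E_{j-1})-\beta(E_{j+1})+\beta(E_j)=0,$$

and the Na⁺ charge is $Q_o-\alpha(E_m)=Q$. This is therefore a realization of cost $Q$.

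Let $\epsilon\to0$ along a subsequence for which the levels converge to some $E_l^*$. The costs converge to the common value of all brackets in Eq. (14) at these levels. For any other ordered levels, take the largest $l\le m$ with $E_l\le E_l^*$. Then $E_{l+1}\ge E_{l+1}^*$, so bracket $l$ is at least this common value. This proves Eq. (14). Adding the $m+1$ equal brackets and using Eq. (23) gives Eq. (15). ∎

**Proof of Theorem 4(b).** Suppose that the total current is a function of voltage and gating variables. The assignment above then makes each conductance a function of the same variables. It leaves the total current, and hence the dynamics, unchanged for $E_K+\epsilon<V<E_{Na}-\epsilon$. It is therefore enough to construct a model whose pulse has $Q_*$ close to $C\Delta V/(m+1)$.

Fix $\gamma>0$ and a smooth, nonzero, log-concave function $b(s)\ge0$ with compact support. Put $\kappa_\pm=(1\pm\sqrt{1+4\gamma\tau})/(2\tau)$, and define

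$$G(s)=(1+4\gamma\tau)^{-1/2}\min\{e^{\kappa_+s},e^{\kappa_-s}\},\qquad v=G*b.$$

Then $v'-\tau v''+\gamma v=b$. A convolution of log-concave functions is log-concave (Prékopa, 1973). Thus $v$ is positive and unimodal, and $\kappa=v'/v$ is nonincreasing, with $\kappa=\kappa_+$ far to the left.

Define the gating variable by $n(s)=\gamma\int_0^\infty e^{-\gamma y}v(s-y)\,dy$. Then

$$\Big(\frac nv\Big)'(s)=\gamma\int_0^\infty e^{-\gamma y}\,\frac{v(s-y)}{v(s)}\,\big(\kappa(s-y)-\kappa(s)\big)\,dy\ge0.$$

The inequality is strict unless $\kappa(s)=\kappa_+$, in which case $v'(s)>0$. Hence $s\mapsto(v,n)$ is an injective immersion. It avoids the origin and tends to it at both ends, so it is a closed embedded curve in the punctured plane. Consequently there is a smooth function $\Phi(v,n)$, vanishing near the origin, such that $\Phi(v(s),n(s))=b(s)$.

With $v=V-V_o$, the system

$$\partial_tv=D\partial_x^2v-\gamma v+\Phi(v,n),\qquad \partial_tn=\gamma(v-n)$$

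has a linearly stable resting state. It carries the constructed pulse at the velocity $c=\sqrt{D/\tau}$.

Let $\tau\to0$. Since $\int G\,ds=1/\gamma$, both $\max|v'|$ and $\int|v''|\,ds$ stay bounded, while $\max v$ tends to a positive limit. Rescale $b$ so that $\max v=\Delta V$. Unimodality gives $Q_o\le C\Delta V+\frac12C\tau\int|v''|\,ds$, and bounds each inner sum in Eq. (15) by $2\max|v'|$. Therefore $Q_*=C\Delta V/(m+1)+O(\tau)$. ∎

## References

Alle H, Roth A, Geiger JRP (2009) Energy-efficient action potentials in hippocampal mossy fibers. *Science* **325**: 1405-1408.

Balázs M, Folly Á (2016) An electric network for nonreversible Markov chains. *Amer. Math. Monthly* **123**: 657-682.

Braess D (1968) Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* **12**: 258-268.

Büttiker M (1986) Four-terminal phase-coherent conductance. *Phys. Rev. Lett.* **57**: 1761-1764.

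Carter BC, Bean BP (2009) Sodium entry during action potentials of mammalian neurons: incomplete inactivation and reduced metabolic efficiency in fast-spiking neurons. *Neuron* **64**: 898-909.

Cohen JE, Horowitz P (1991) Paradoxical behaviour of mechanical and electrical networks. *Nature* **352**: 699-701.

Crotty P, Sangrey T, Levy WB (2006) Metabolic energy cost of action potential velocity. *J. Neurophysiol.* **96**: 1237-1246.

Doyle PG, Snell JL (1984) *Random Walks and Electric Networks.* Washington, DC: Mathematical Association of America.

Hodgkin AL (1975) The optimum density of sodium channels in an unmyelinated nerve. *Phil. Trans. R. Soc. Lond. B* **270**: 297-300.

Karbowski J (2009) Thermodynamic constraints on neural dimensions, firing rates, brain temperature and size. *J. Comput. Neurosci.* **27**: 415-436.

McCabe WL, Thiele EW (1925) Graphical design of fractionating columns. *Ind. Eng. Chem.* **17**: 605-611.

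Moujahid A, d'Anjou A (2012) Metabolic efficiency with fast spiking in the squid axon. arXiv:1211.6662.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**: 335-343.

Sengupta B, Stemmler M, Laughlin SB, Niven JE (2010) Action potential energy efficiency varies among neuron types in vertebrates and invertebrates. *PLoS Comput. Biol.* **6**: e1000840.

Stemmler M, Sengupta B, Laughlin SB, Niven JE (2011) Energetically optimal action potentials. *Advances in Neural Information Processing Systems* **24**.

Svensson LJ, Koller JG (1994) Driving a capacitive load without dissipating $fCV^2$. *Proc. IEEE Symposium on Low Power Electronics*: 100-101.

Terradot G, Danos V (2026) Unity and diversity of intracellular pH maintenance mechanisms. arXiv:2604.15296.

**Table 1.** Limiting values in Eq. (19) for brief, strong pulses. Each group of pulses is followed by a pause. In the fourth row the two groups are half a period apart.

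| Pulse sequence | Rate | $\Lambda$ | $\Pi$ | $g_{eff}$ |
|---|---|---|---|---|
| Na, K | $f$ | $fC$ | 1 | $fC/2$ |
| K, Na, K | $f$ | $fC$ | 0 | $fC/3$ |
| K, $1,\dots,m$, Na, $m,\dots,1$, K | $f$ | $fC/(m+1)$ | 0 | $fC/(3(m+1))$ |
| Na, K; then Cl, Cl | $f$ | $fC$ | 1 | $fC/2$ |
| Cl, Na, Cl, K | $2f$ | $fC$ | 1/2 | $2fC/5$ |
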